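# Computational Hardness of Private Clustering with an Unbounded Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A private coreset splits clustering into an efficient private step, which sees the data, and an arbitrary solver, which does not. We prove lower bounds for every algorithm of this form. In our model, a polynomial-time curator interacts with a *computationally unbounded* solver through an $(O(1),o(1/n))$-differentially private transcript. The messages may have any format, and the goal is only to find a near-optimal clustering, or to estimate the optimal cost.

Assume that random XOR instances of any fixed polynomial size, and of suitable constant arity, have no short nondeterministic strong refutations. We show that, for all constants $\nu\ge1$ and $\gamma\in(0,1)$, having $n\ge d^\nu$ points in $\mathbb R^d$ does not suffice to approximate:

1. Euclidean $k$-means with $k=d$ within $1+\alpha$, for a constant $\alpha=\alpha(\nu)>0$;
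2. Euclidean 2-means within $1+d^{-\gamma}$;
3. $k$-median within $2-\gamma$, or $k$-means within $4-\gamma$, in the $\ell_\infty$-metric, for a constant $k=k(\nu,\gamma)$.

The bounds tolerate a small constant additive error in (1) and (3), and additive error $d^{-\gamma}$ in (2). The factors in (3) are tight for cost estimation. Assuming only $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, we also rule out estimating the optimal $\ell_\infty$ 3-means cost to within $\pm n^{-\gamma}$ when the dimension may be as large as $n^{1+\gamma}$.

## 1 Introduction

Differential privacy (DP) [DMNS06, DKMMN06] limits how much the output of an algorithm can depend on any one record. Clustering is among the most studied problems under this constraint, and it combines two difficulties: the data must be protected, and the optimization is NP-hard.

*Private coresets* [FFKN09] promise to keep these difficulties apart. A trusted curator publishes a private point set on which every candidate solution has roughly its true cost. Anyone can then optimize over this set, with an integer-programming solver, a heuristic or exhaustive search. The solver need not be trusted or analyzed, since it never sees the data. Several private clustering algorithms with the best approximation ratios are built this way [GKM20, DHS24].

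Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi [GGK+26] recently showed that private coresets are hard to compute if one-way functions exist. For 3-means, they rule out a factor $1\pm\alpha$ for some constant $\alpha$ in the $\ell_\infty$-metric, and $1\pm\Theta(1/d^2)$ in the Euclidean metric. They ask about constant factors in the Euclidean metric, about $k=2$, and about $k$-median.

Their result leaves the division of labor itself intact. They reduce from generating synthetic data for 3-literal disjunctions [UV20], and that problem becomes easy once a powerful solver is available. The curator publishes noisy answers to the $O(d^3)$ disjunctions, and the solver searches for a dataset that matches them. All the hard work is post-processing. One could therefore hope to replace the coreset by some other summary, such as noisy moments, a sketch or a signed measure, and leave its interpretation to the solver.

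> *Can an efficient curator privately tell an all-powerful solver enough to cluster the data near-optimally?*

Without privacy the answer is yes: send a random sample. Without the time bound the answer is again yes, since the exponential mechanism [MT07] finds centers with additive error $\tilde O(kd/(\varepsilon n))$.

### 1.1 Our Contributions

We show that the two requirements cannot be met together, even with interaction. All our lower bounds hold for constant $\varepsilon$ and $\delta=o(1/n)$. The first three rest on the hardness of refuting random XOR instances nondeterministically (Assumption 5). They apply both to finding centers and to estimating the optimal cost, and hence also to coresets.

- **Constant-factor hardness in the Euclidean metric.** For every $\nu$ there is a constant $\alpha>0$ such that $d^\nu$ points do not suffice to approximate $k$-means, with $k=d$, within factor $1+\alpha$ and additive error $\alpha$ (Theorem 13). The algorithm of [GKM20], run with an exact solver, achieves factor $1+\alpha$ with a $k^{O_\alpha(1)}/n$ term in its additive error. Our theorem shows that in this model the exponent must grow as $\alpha\to0$.

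- **Hardness for two centers.** For every constant $\gamma\in(0,1)$, no polynomial number of points suffices to approximate Euclidean 2-means within factor $1+d^{-\gamma}$ and additive error $d^{-\gamma}$ (Theorem 16).

- **Tight factors in the $\ell_\infty$-metric.** For all $\nu$ and $\gamma$ there is a constant $k$ for which $d^\nu$ points do not suffice to approximate $k$-median within $2-\gamma$, or $k$-means within $4-\gamma$, with additive error $\gamma/20$ (Theorem 12). For constant $k$, the curator alone can estimate the optimal cost within factors 2 and 4 (Appendix A). So, with a sample exponent independent of $k$, an unbounded solver does not improve these factors at all.

- **Hardness from a worst-case assumption.** Unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, which would collapse the polynomial hierarchy, the optimal 3-means or 3-median cost in $\ell_\infty$ cannot be estimated to within $\pm n^{-\gamma}$ (Theorem 18). This result uses dimension up to $n^{1+\gamma}$. An unbounded curator achieves error $O(1/(\varepsilon n))$ in any dimension.

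The first three results address the three questions of [GGK+26], against a much larger class of algorithms. The price is the assumption, which is not known to follow from one-way functions.

Both features of the privacy requirement matter. If $\delta=\mathrm{poly}(kd)/n$ is allowed, the curator can send a raw sample. If only computational privacy is required, it can send a statistically binding commitment to the data, which the solver opens by brute force. In particular, our lower bounds cannot come from an efficient attack on the transcript.

### 1.2 Technical Overview

We turn a private protocol into a proof system. Let $S$ be a long list of XOR constraints. The curator samples constraints from $S$, encodes them as points, and runs the protocol. The encoding makes the optimal cost high for random constraints, and low when some assignment satisfies noticeably more than half of $S$. The solver can therefore tell these two cases apart.

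Privacy enters through one lemma. If $S$ is random and much longer than the sample, then the distribution of the transcript, *for this fixed $S$*, is close to a distribution $\mu$ that does not depend on $S$. Sending a raw sample fails this property completely, since the sample identifies $S$.

Now fix polynomially many transcripts drawn from $\mu$, together with the solver's verdicts, as advice. To certify that $S$ has no good assignment, a prover shows that the curator on input $S$ produces these transcripts with about the probability that $\mu$ gives them. Each such claim is a lower bound on the number of coin sequences that make an efficient algorithm behave in a given way, and such bounds have short proofs [GS86]. The solver is never run. It appears only in the advice, which is why its power is irrelevant.

It remains to build the encodings. Since the protocol promises something only about the optimum, we must control *every* set of centers on random constraints. In the Euclidean metric, we put most of the mass on gadgets whose near-optimal clusterings correspond to Boolean assignments. A small mass of constraint points then breaks the tie among assignments.

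### 1.3 Related Work

The closest work is [GGK+26], which builds on the hardness of synthetic data [DNRRV09, UV20]. Lower bounds for other output formats come from traitor tracing [DNRRV09, Ull13, KMUZ16, KMUW18]. They require that answers be efficiently computable from the output, so they do not apply here. Statistical-query lower bounds [GHRU11] allow unbounded post-processing, but restrict how the curator accesses the data. Oracle-efficient private algorithms [NRW19, VTBSW20] also use powerful solvers. Our model covers such an algorithm whenever its oracle calls are themselves jointly private.

Several ingredients have clear precedents.

- Using transcripts as advice goes back to the instance-hiding lower bound of Abadi, Feigenbaum and Kilian [AFK89]. Our minimax step follows the lower bounds for instance compression [FS11, Dru15].
- Lemma 9 is a soft-covering bound in the sense of Wyner [Wyn75]. It is an elementary form of the implication from DP to perfect generalization in [BGH+23].
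- Encoding random constraints as examples follows work on improper learning [DLS14, DS16].
- The factors 2 and 4, and the use of graph coloring in $\ell_\infty$, appear in the NP-hardness results of [CKL21]. Representing a constraint by a sum of basis vectors appears in [ACKS15]. NP-hardness alone says nothing about our model, since the solver is unbounded.

## 2 Preliminaries

Let $\mathbb B_{p,d}$ be the unit $\ell_p$-ball in $\mathbb R^d$. We identify a list with its empirical distribution. For a distribution $Q$ on $\mathbb B_{p,d}$ and a set $\mathcal C\subseteq\mathbb B_{p,d}$ of centers, let
$$\mathrm{cost}_{\mathcal C}(Q)=\mathbb E_{x\sim Q}\min_{c\in\mathcal C}\|x-c\|_p^z,\qquad \mathrm{OPT}(Q)=\min_{|\mathcal C|\le k}\mathrm{cost}_{\mathcal C}(Q).$$
Here $z=1$ is $k$-median and $z=2$ is $k$-means. Costs lie in $[0,4]$. We write $\mathrm{TV}$ for total variation distance.

### 2.1 Differential Privacy

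**Definition 1.** A randomized map $\mathcal M$ on $n$-tuples is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for every event $E$ and all $D,D'$ that differ in one entry.

We use post-processing, basic composition and the Laplace mechanism in their standard forms. Laplace outputs are rounded and sampled to exponentially small statistical error, which changes $\delta$ negligibly.

### 2.2 Clustering with a Solver

**Definition 2 (Protocol).** A *protocol* is an exchange of messages between a curator and a solver, who both know $n,d,k$.

- The *curator* holds $D\in\mathbb B_{p,d}^n$. It is randomized and runs in total time $(nd)^{O(1)}$, including the time to read messages.
- The *solver* is an arbitrary rule that maps each partial transcript to a distribution over next messages.

The output is an arbitrary randomized function of the transcript. The protocol is *private* if the map from $D$ to the transcript is $(\varepsilon,\delta)$-DP for some constant $\varepsilon$ and some $\delta=o(1/n)$.

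Privacy is required only with the prescribed solver. This makes our lower bounds stronger.

**Definition 3 (Approximation).** A protocol is a *$(\rho,\beta)$-approximation with sample exponent $\nu$* if it provides either one of the following guarantees. The guarantee must hold with probability at least $2/3$, for all large $d$, all $n\ge d^\nu$ and all $D\in\mathbb B_{p,d}^n$.

- *Solution version:* it outputs $k$ centers $\mathcal C$ with $\mathrm{cost}_{\mathcal C}(D)\le\rho\,\mathrm{OPT}(D)+\beta$.
- *Value version:* it outputs a number $V$ with $\mathrm{OPT}(D)-\beta\le V\le\rho\,\mathrm{OPT}(D)+\beta$.

The parameters $k,\rho,\beta$ may depend on $d$.

**Observation 4.** *Suppose an efficient private algorithm outputs a summary that determines every $\mathrm{cost}_{\mathcal C}(D)$ up to a factor $1\pm\alpha$ and an additive $\pm\beta$, with probability $2/3$ when $n\ge d^\nu$. Then there is a private $\big(\frac{1+\alpha}{1-\alpha},\frac{\beta}{1-\alpha}\big)$-approximation with sample exponent $\nu$.*

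*Proof.* The curator sends the summary. The output is the infimum of the estimated costs, divided by $1-\alpha$. ∎

This covers the coreset estimators of [GGK+26].

### 2.3 Nondeterministic Refutation

A *$K$-XOR constraint* on $\lambda$ variables is a tuple $(v_1,\dots,v_K,b)\in[\lambda]^K\times\{\pm1\}$. Let $\mathcal U$ be the uniform distribution on constraints. The *advantage* of a distribution $P$ on constraints is
$$\mathrm{adv}(P)=\max_{s\in\{\pm1\}^\lambda}\mathbb E_P\,[\,b\,s_{v_1}\cdots s_{v_K}].$$
A nondeterministic circuit accepts an input if some witness makes it output 1, and rejects it otherwise.

**Assumption 5.** *For every integer $C\ge2$ there are constants $K\ge2$ and $\theta\in(0,1)$ for which no family of $\mathrm{poly}(\lambda)$-size nondeterministic circuits does both of the following for all large $\lambda$, on lists $S$ of $N=\lambda^C$ many $K$-XOR constraints:*

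1. *accept $S\sim\mathcal U^N$ with probability at least $1/2$;*
2. *reject every $S$ with $\mathrm{adv}(S)\ge\theta$.*

We may take $\theta$ rational, since decreasing $\theta$ preserves the statement.

This is a nondeterministic, polynomial-density analogue of Feige's hypothesis [Fei02]. Known refutation algorithms need about $\lambda^{K/2}$ constraints [AOW15], and sum-of-squares lower bounds match this [KMOW17]. Known nondeterministic certificates save less than a factor $\sqrt\lambda$, and certify much less than (2) [FKO06, GuKM22]. The assumption asks only that the exponent be unbounded. Related assumptions include Rudich's demi-bits [Rud97] and those in [HS17, CL24].

We also use the set lower-bound protocol. The form below follows by the standard amplification and fixing of the verifier's coins.

**Theorem 6 ([GS86]).** *For all $T$ and $\zeta\in(0,1)$ there is a nondeterministic circuit of size $\mathrm{poly}(T,1/\zeta)$ with the following behavior. Given a circuit of size at most $T$ and an integer $1\le q\le 2^T$, it accepts if the circuit has at least $q$ satisfying inputs, and rejects if it has at most $(1-\zeta)q$.*

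## 3 From Private Protocols to Certificates

### 3.1 Certifying Acceptance

**Definition 7 (Test).** A *test of size $T$* is a protocol on inputs $S$ of at most $T$ bits whose last message is an accept/reject bit. Its curator is implemented by circuits of total size $T$, with coins uniform in a set $[M]$, where $M\le2^T$. We write $\mu_S$ for the law of the transcript and $\mathrm{Acc}$ for the set of accepting transcripts.

**Lemma 8.** *Fix a test of size $T$, a distribution $\mu$ on transcripts, and numbers $\Lambda\ge1$, $a\ge0$ and $\eta\in(0,1)$. Let*
$$\Phi(S)=\sum_{\tau\in\mathrm{Acc}}\min\{\mu_S(\tau),\Lambda\mu(\tau)\}.$$
*There is a nondeterministic circuit of size $\mathrm{poly}(T,\Lambda,1/\eta)$ that accepts every $S$ with $\Phi(S)\ge a+\eta$ and rejects every $S$ with $\mu_S(\mathrm{Acc})\le a$.*

*Proof.* Let $\mathrm{cnt}(S,\tau)$ count the coin values for which the curator, given $S$ and the solver's messages in $\tau$, sends its own messages in $\tau$. This is the number of satisfying inputs of a circuit of size $\mathrm{poly}(T)$. Let $\mathrm{sol}(\tau)$ be the product of the conditional probabilities of the solver's messages in $\tau$. Then
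$$\mu_S(\tau)=\mathrm{sol}(\tau)\cdot\mathrm{cnt}(S,\tau)/M,\tag{1}$$
and $\mathrm{sol}(\tau)$ does not depend on $S$.

On the support of $\mu$, define
$$r_S(\tau)=\mathbf 1[\tau\in\mathrm{Acc}]\cdot\min\{\mu_S(\tau)/\mu(\tau),\Lambda\}.$$
Then $\Phi(S)=\mathbb E_\mu\, r_S$. By Hoeffding's inequality and a union bound over $S$, there are $J=O(T\Lambda^2/\eta^2)$ transcripts $\tau_1,\dots,\tau_J$ such that
$$\Big|\frac1J\sum_j r_S(\tau_j)-\Phi(S)\Big|\le\frac\eta8\quad\text{for every }S.\tag{2}$$

The circuit guesses multiples $\hat r_1,\dots,\hat r_J\in[0,\Lambda]$ of $\eta/8$. A positive guess is allowed only if $\tau_j\in\mathrm{Acc}$, $\mathrm{sol}(\tau_j)>0$, and the integer
$$q_j=\lceil\hat r_j\,\mu(\tau_j)M/\mathrm{sol}(\tau_j)\rceil$$
is at most $M$. The transcripts and the allowed pairs $(\hat r_j,q_j)$ are hardwired. For each positive guess, the circuit checks that $\mathrm{cnt}(S,\tau_j)\ge q_j$, using Theorem 6 with $\zeta=\eta/(8\Lambda)$. It accepts if all checks pass and the average guess is at least $a+\eta/2$.

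Suppose $\Phi(S)\ge a+\eta$. Guess $r_S(\tau_j)$ rounded down. By (1), these guesses are allowed and pass the checks. By (2), their average is at least $a+3\eta/4$.

Conversely, any guess that passes satisfies $r_S(\tau_j)\ge(1-\zeta)\hat r_j\ge\hat r_j-\eta/8$. If $\mu_S(\mathrm{Acc})\le a$, then $\Phi(S)\le a$. By (2), the average guess is then at most $a+\eta/4$. ∎

### 3.2 A Private Transcript Forgets Its Instance

**Lemma 9.** *Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP map on $m$-tuples with finite range, and let $\mathcal U$ be a distribution on entries. Let $\mu$ be the law of $\mathcal M$ on $m$ independent samples from $\mathcal U$. For a list $S$, let $\mu_S$ be its law on $m$ independent samples from $S$. If $B=\lfloor N/m\rfloor\ge1$, then*
$$\mathbb E_{S\sim\mathcal U^N}\,\mathrm{TV}(\mu_S,\mu)\le m\Big(\frac12\sqrt{\frac{e^\varepsilon}{B}}+\delta\Big)+\frac{m^2}N.$$

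*Proof.* First consider a DP map with a single entry. Let $L_u$ be its law on input $u$. Set $\bar L=\mathbb E_{u\sim\mathcal U}L_u$ and $L'_u=\min\{L_u,e^\varepsilon\bar L\}$.

Averaging the privacy inequality gives $L_u(E)\le e^\varepsilon\bar L(E)+\delta$ for all $E$. Hence $L_u-L'_u$ has mass at most $\delta$. Also,
$$\mathrm{Var}_u\,L'_u(\tau)\le\mathbb E_u\,L'_u(\tau)^2\le e^\varepsilon\bar L(\tau)^2.$$
For independent $u_1,\dots,u_B\sim\mathcal U$, it follows that
$$\mathbb E\,\mathrm{TV}\Big(\frac1B\sum_iL_{u_i},\bar L\Big)\le\frac12\sum_\tau\bar L(\tau)\sqrt{\frac{e^\varepsilon}B}+\delta=\frac12\sqrt{\frac{e^\varepsilon}B}+\delta.\tag{3}$$

For general $m$, fix $m$ disjoint blocks of $B$ positions in $S$. Let $\mu^{(j)}$ be the law of $\mathcal M$ when entry $i$ is drawn from block $i$ for $i\le j$, and from $\mathcal U$ for $i>j$. Conditioned on the first $j-1$ blocks, the output is a DP function of entry $j$. So (3) bounds $\mathbb E\,\mathrm{TV}(\mu^{(j)},\mu^{(j-1)})$. Since $\mu^{(0)}=\mu$, the expected distance from $\mu^{(m)}$ to $\mu$ is at most $m$ times that bound.

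Finally, average over a uniformly random choice of the blocks. This turns $\mu^{(m)}$ into the law of $\mathcal M$ on a sample from $S$ without replacement, and the bound persists by convexity. Sampling with replacement changes the law by at most $m^2/N$. ∎

### 3.3 Local Encodings

**Definition 10.** Fix $K$ and $\theta$. A *local encoding with gap $(A_0,A_1)$* is a randomized $\mathrm{poly}(\lambda)$-time map from $r=O(1)$ constraints to one point of $\mathbb B_{p,d}$. Writing $Q_P$ for its output law on $r$ independent constraints from $P$, we require
$$\mathrm{OPT}(Q_{\mathcal U})\ge A_0,\qquad\text{and}\qquad\mathrm{OPT}(Q_P)\le A_1\ \text{ whenever }\mathrm{adv}(P)\ge\theta.$$

**Proposition 11.** *Let $c\ge1$ and $\nu\ge5$ be integers, and let $K,\theta$ be given by Assumption 5 for $C=4(c\nu+1)$. Suppose that for all large $\lambda$ there is a local encoding with gap $(A_0,A_1)$, where $\lambda\le d\le\lambda^c$ and $k\le d$. If $1\le\rho\le4$ and*
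$$A_0-\rho A_1-2\beta\ge1/d,\tag{4}$$
*then there is no private $(\rho,\beta)$-approximation with sample exponent $\nu$.*

*Proof.* Suppose such a protocol exists, and put $n=d^\nu$ and $m=rn$. Given $m$ constraints, encode them in groups of $r$ to get a dataset $D$, and run the protocol on $D$.

In the solution version, add one more round. The solver sends the output centers, each rounded to within distance $1/n$. The curator replies with their cost plus Laplace noise of scale $4/n$, and we call this reply $V$. The transcript remains private. In both versions, with probability at least $2/3-o(1)$,
$$\mathrm{OPT}(D)-\beta-o(1/d)\le V\le\rho\,\mathrm{OPT}(D)+\beta+o(1/d).$$
The solver ends by accepting if and only if $V\ge A_0-\beta-1/(2d)$. Each constraint affects one point, so the transcript is $(O(1),o(1/m))$-DP as a function of the $m$ constraints.

Suppose the constraints are drawn independently from $P$. The unit ball has a $(1/n)$-net of size at most $(3n)^d$. Apply Hoeffding's inequality to all $k$-tuples from this net. With probability $1-o(1)$,
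$$|\mathrm{OPT}(D)-\mathrm{OPT}(Q_P)|=O\big(\sqrt{kd\log n/n}\big)=o(1/d).$$
So by (4), for large $\lambda$, the acceptance probability is at least $0.6$ if $P=\mathcal U$, and at most $0.4$ if $\mathrm{adv}(P)\ge\theta$.

Now define a test on lists $S$ of $N=\lambda^C$ constraints. It draws $m$ independent samples from $S$ and runs the procedure above. Its size is $\mathrm{poly}(\lambda)$. Let $\mu$ be the law of the transcript on samples from $\mathcal U$.

For large $\lambda$ we have $m\le\lambda^{c\nu+1}$, so $N\ge m^4$. Lemma 9 then gives $\mathbb E_S\,\mathrm{TV}(\mu_S,\mu)=o(1)$. Hence at least half of all lists satisfy
$$\sum_{\tau\in\mathrm{Acc}}\min\{\mu_S(\tau),\mu(\tau)\}\ge\mu(\mathrm{Acc})-\mathrm{TV}(\mu_S,\mu)\ge0.5.$$
Every list with $\mathrm{adv}(S)\ge\theta$ has $\mu_S(\mathrm{Acc})\le0.4$. Lemma 8, with $\Lambda=1$, $a=0.4$ and $\eta=0.1$, now contradicts Assumption 5. ∎

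Increasing $\nu$ only weakens a protocol's guarantee, so from now on $\nu\ge5$ is an integer.

All our encodings begin with the same step. Given a constraint $(v_1,\dots,v_K,b)$, draw $\sigma\in\{\pm1\}^K$ uniformly subject to $\prod_t\sigma_t=b$. For $s\in\{\pm1\}^{[K]\times[\lambda]}$, define the *pattern* $\pi\in\{\pm1\}^K$ by $\pi_t=\sigma_ts_{t,v_t}$. We use two facts.

- **(P1)** Under $\mathcal U$, the pair $(v,\sigma)$ is uniform. So $\pi$ is uniform for every $s$.
- **(P2)** For every $P$ and either sign $\iota\in\{\pm1\}$, there is an $s$ for which each pattern $\pi$ has probability $2^{-K}\big(1+\iota\,\mathrm{adv}(P)\prod_t\pi_t\big)$.

For (P2), copy an optimal assignment into each of the $K$ rows of $s$, and multiply the first row by $\iota$. Then $\prod_t\pi_t$ has mean $\iota\,\mathrm{adv}(P)$, and $\pi$ is uniform given its product.

## 4 Hardness in the $\ell_\infty$-metric

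**Theorem 12.** *Let $z\in\{1,2\}$, $\gamma\in(0,1)$ and $\nu\ge1$. Under Assumption 5, there is a constant $k$ for which clustering with $k$ centers and exponent $z$ in the $\ell_\infty$-metric has no private $(2^z-\gamma,\gamma/20)$-approximation with sample exponent $\nu$.*

One center can serve all the points that have a given pattern. When the advantage is large, a small fraction of the patterns carries almost all the mass.

*Proof.* Take $K,\theta$ as in Proposition 11 with $c=2$. Choose a constant $r$ such that $\eta:=e^{-r\theta^2/8}\le\gamma/100$. Let $d=rK\lambda$, which is at most $\lambda^2$ for large $\lambda$.

Given $r$ constraints with variables $v_{j,t}$ and signs $\sigma_{j,t}$, output the point $x$ with
$$x_{j,t,v}=\sigma_{j,t}\cdot\mathbf 1[v=v_{j,t}].$$
Let $Z$ be the set of $\pi\in\{\pm1\}^{r\times K}$ with $\frac1r\sum_j\prod_t\pi_{j,t}\ge\theta/2$, and put $k=|Z|$. By Hoeffding's inequality, $k\le\eta2^{rK}$.

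*Random constraints.* Fix a center $c$. If $\|x-c\|_\infty<1$, then each of the $rK$ nonzero coordinates of $x$ has the same sign as the corresponding coordinate of $c$. By (P1), this has probability at most $2^{-rK}$. A union bound over the centers gives
$$\mathrm{OPT}(Q_{\mathcal U})\ge A_0:=1-\eta.$$

*Constraints with advantage at least $\theta$.* Take $s$ from (P2) with $\iota=1$. For each $\pi\in Z$, open the center $c^\pi$ with $c^\pi_{j,t,v}=\pi_{j,t}s_{t,v}/2$.

A point whose $r$ patterns form $\pi$ is at distance $1/2$ from $c^\pi$. Every point is within distance $3/2$ of every center. By Hoeffding's inequality, the patterns lie in $Z$ with probability at least $1-\eta$. Hence
$$\mathrm{OPT}(Q_P)\le A_1:=2^{-z}+9\eta/4.$$

With $\rho=2^z-\gamma$ and $\beta=\gamma/20$, we get
$$A_0-\rho A_1-2\beta\ge\gamma/4-10\eta-\gamma/10\ge\gamma/20.$$
So (4) holds for large $\lambda$, and Proposition 11 applies. ∎

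## 5 Hardness in the Euclidean metric

In this section $z=2$. We describe each encoding at a convenient scale and shrink it into the unit ball at the end.

### 5.1 A Constant Factor

**Theorem 13.** *Under Assumption 5, for every $\nu\ge1$ there is a constant $\alpha>0$ such that Euclidean $k$-means with $k=d$ has no private $(1+\alpha,\alpha)$-approximation with sample exponent $\nu$.*

Each variable is represented by three equally spaced points on a line. These have exactly two optimal 2-clusterings, one for each truth value. A constraint is represented by a sum of $K$ such points. The main step is to show that it does not pay to move centers away from the variables in order to serve constraints.

*Proof.* Take $K,\theta$ as in Proposition 11 with $c=2$. Let $I=[K]\times[\lambda]$ and $k=d=2|I|$. Let $\{e_i,f_i\}_{i\in I}$ be the standard basis of $\mathbb R^d$, and define
$$a_{i,j}=10e_i+jf_i\qquad(i\in I,\ j\in\{-1,0,1\}).$$
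Set
$$H=101(K-1),\qquad h=\frac{\theta2^{-K}}4,\qquad\xi=\frac h{44K},\qquad\omega=\frac{\xi^2}{2500K^4}.$$

The encoding takes one constraint. With probability $1-\omega$, it outputs a uniformly random *variable point* $a_{i,j}$. Otherwise it outputs the *constraint point*
$$y=\sum_{t=1}^Ka_{(t,v_t),\sigma_t},$$
which has $\|y\|^2=101K$.

For $s\in\{\pm1\}^I$, let $\mathcal C(s)$ contain, for each $i$, the *ideal pair* of centers $10e_i+s_if_i$ and $10e_i-s_if_i/2$. Under $\mathcal C(s)$, the three points of each variable have total cost $1/2$, so variable points have average cost $1/6$.

Now consider a constraint point $y$. Its squared distance to the ideal pair of $(t,v_t)$ is $H$ if $\pi_t=1$, and $H+1/4$ otherwise. Its squared distance to any other ideal center is at least $101K+100$. Therefore
$$\mathrm{dist}(y,\mathcal C(s))^2=H+\tfrac14\,\mathbf 1[\pi=(-1,\dots,-1)].\tag{5}$$

Suppose $\mathrm{adv}(P)\ge\theta$. By (P2), some $s$ gives this pattern probability at most $2^{-K}(1-\theta)$. Thus
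$$\mathrm{OPT}(Q_P)\le A:=\frac{1-\omega}6+\omega\Big(H+\frac{2^{-K}}4-h\Big).$$

We now show that every set $\mathcal C$ of at most $k$ centers has cost at least $A+\omega h/2$ on $Q_{\mathcal U}$. Let $n_i$ count the centers within distance 5 of $10e_i$. These balls are disjoint, so $\sum_in_i\le2|I|$. Put
$$G_i=\sum_j\mathrm{dist}(a_{i,j},\mathcal C)^2,\qquad\Delta_i=G_i+n_i-\tfrac52.$$

**Claim 14.** *We always have $\Delta_i\ge0$. If $\Delta_i\le\xi^2$, then $n_i=2$, and these two centers are within distance $\xi$ of the two members of an ideal pair for $i$.*

*Proof.* If $n_i\ge3$, then $\Delta_i\ge1/2$. If some $a_{i,j}$ is served by a center outside the ball, then $G_i\ge16$. If one center in the ball serves both $a_{i,1}$ and $a_{i,-1}$, then $G_i\ge2$ and $n_i\ge1$. In all these cases $\Delta_i\ge1/2>\xi^2$.

Otherwise $n_i=2$, and for some sign $s_i$ one center $c$ serves $a_{i,s_i}$ while the other center $c'$ serves the remaining two points. Expanding around the means of the two groups gives
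$$\Delta_i=\|c-(10e_i+s_if_i)\|^2+2\|c'-(10e_i-s_if_i/2)\|^2.\qquad∎$$

Call $i$ *good* if $\Delta_i\le\xi^2$, and let $\phi$ be the fraction of indices that are not good. Since $\sum_iG_i\ge|I|/2+\sum_i\Delta_i$, variable points have average cost at least
$$\tfrac16+\phi\xi^2/3.\tag{6}$$

Claim 14 determines $s_i$ for each good $i$. Choose the other entries of $s$ arbitrarily. Call a center *stray* if it does not lie in the ball of a good index. There are at most $2\phi K\lambda$ stray centers.

**Claim 15.** *Under $\mathcal U$, every $c\in\mathbb R^d$ satisfies $\Pr_y[\|y-c\|^2\le H+1/4]\le2K^2/\lambda$.*

*Proof.* The event implies $2\langle y,c\rangle\ge100+\|c\|^2\ge20\|c\|$, and in particular $c\ne0$. Let $c^{(i)}$ be the projection of $c$ onto $\mathrm{span}(e_i,f_i)$. Then one of the $K$ indices $i=(t,v_t)$ satisfies $\sqrt{101}\,\|c^{(i)}\|\ge10\|c\|/K$, and hence $\|c^{(i)}\|^2\ge\|c\|^2/(2K^2)$. At most $2K^2$ indices have this property. Each of them occurs in $y$ with probability $1/\lambda$. ∎

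So, except with probability $4K^3\phi$, every stray center is farther from $y$ than $\mathrm{dist}(y,\mathcal C(s))$. Every other center is within distance $\xi$ of $\mathcal C(s)$. In this event,
$$\mathrm{dist}(y,\mathcal C)^2\ge\mathrm{dist}(y,\mathcal C(s))^2-2\xi\sqrt{101K}\ge\mathrm{dist}(y,\mathcal C(s))^2-h/2.$$
By (5) and (P1), and since $H+1/4\le101K$, constraint points have average cost at least
$$H+\frac{2^{-K}}4-\frac h2-404K^4\phi.\tag{7}$$

Our choice of $\omega$ ensures $(1-\omega)\xi^2/3\ge404K^4\omega$. Adding (6) and (7) with weights $1-\omega$ and $\omega$ therefore gives $\mathrm{cost}_{\mathcal C}(Q_{\mathcal U})\ge A+\omega h/2$.

Finally, scale by $1/(11K)$, which puts all points and ideal centers in the unit ball. We obtain $A_1\le1$ and $A_0-A_1=g$, where $g=\omega h/(242K^2)$. With $\alpha=g/4$,
$$A_0-(1+\alpha)A_1-2\alpha\ge g/4.$$
So (4) holds for large $\lambda$, and Proposition 11 applies. ∎

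The known refutation bounds suggest that Assumption 5 holds with $K=O(C)$ and a fixed $\theta$. In that case the proof gives $\alpha=2^{-O(\nu)}$, so factor $1+\alpha$ with additive error $\alpha$ requires $k^{\Omega(\log(1/\alpha))}$ points.

### 5.2 Two Centers

**Theorem 16.** *Let $\gamma\in(0,1)$ and $\nu\ge1$. Under Assumption 5, Euclidean 2-means has no private $(1+d^{-\gamma},d^{-\gamma})$-approximation with sample exponent $\nu$.*

Two centers amount to a separating hyperplane. Most of our mass lies on the points $\pm e_i$, which forces the normal of a good hyperplane to be close to a sign vector.

*Proof.* Take $K,\theta$ as in Proposition 11 with $c=\lceil2/\gamma\rceil$. We work in dimension $d_0=(K+1)\lambda$, with coordinates indexed by $\{0,\dots,K\}\times[\lambda]$. Set
$$L=K^2,\qquad a=K-1+2^{1-K},\qquad h=\theta2^{1-K},$$
$$\zeta=\frac h{100L},\qquad\omega=\frac{\zeta^2}{2L^2},\qquad G=1-\omega+\omega a\ \ge 1.$$

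The encoding takes one constraint. With probability $1-\omega$, it outputs a uniformly random signed basis vector. Otherwise it draws $\sigma_0\in\{\pm1\}$ and $v_0\in[\lambda]$ uniformly, and outputs
$$y=\sigma_0\Big((K-1)e_{0,v_0}+\sum_{t=1}^K\sigma_te_{t,v_t}\Big).$$
The output $x$ has mean zero and norm at most $K$. Its second moment $E_2=\mathbb E\|x\|^2$ does not depend on $P$.

Write the two centers as $\bar c\pm Ru$, with $\|u\|=1$ and $R\ge0$. Their cost is
$$E_2+\|\bar c\|^2+R^2-2R\,\mathbb E|\langle x-\bar c,u\rangle|.$$
Minimize over $R$ and over the component of $\bar c$ orthogonal to $u$. With $w=\sqrt{d_0}\,u$, this gives
$$\mathrm{OPT}=E_2-\frac\Gamma{d_0},\qquad\Gamma=\sup_{\|w\|^2=d_0,\ q\ge0}\big(F(w,q)^2-q^2\big),\tag{8}$$
where $F(w,q)=\mathbb E|\langle x,w\rangle-q|$. Optimal centers can be taken to be cluster means, so confining them to the ball of radius $K$ changes nothing.

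For a sign vector $s$, put $\pi'_t=s_{0,v_0}\sigma_ts_{t,v_t}$. Then
$$|\langle y,s\rangle|=\Big|K-1+\sum_t\pi'_t\Big|=K-1+\sum_t\pi'_t+2\cdot\mathbf 1[\pi'=(-1,\dots,-1)].$$
Under $\mathcal U$, this has mean $a$ for every $s$.

Suppose $\mathrm{adv}(P)\ge\theta$. Set row 0 of $s$ to all ones, and take the other rows from (P2) with $\iota=(-1)^K$. Each $\pi'_t$ has mean zero because $K\ge2$, so $\mathbb E|\langle y,s\rangle|\ge a+h$. Taking $w=s$ and $q=0$ gives
$$\Gamma\ge(G+\omega h)^2\ge G^2+2\omega h.\tag{9}$$

We now show that $\Gamma\le G^2+\omega h$ under $\mathcal U$. Fix $(w,q)$. We may assume $F(w,q)^2-q^2\ge1$. Let $Y=\pm w_i$ for a uniform sign and a uniform coordinate $i$, and define
$$F_1=\mathbb E|Y-q|,\qquad F_2=\mathbb E|\langle y,w\rangle-q|,\qquad W=\mathrm{Var}\,|Y-q|=1+q^2-F_1^2.$$
Thus $F=(1-\omega)F_1+\omega F_2$. Let $s=\mathrm{sgn}(w)$, with $\mathrm{sgn}(0)=1$, and let $\xi=\|w-s\|/\sqrt{d_0}$.

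**Claim 17.** *We have $\xi\le2\sqrt W$ and $\min\{1,q\}\le3\sqrt W$.*

*Proof.* Put $X=|Y|$, $X^+=\max\{X,q\}$ and $X^-=\min\{X,q\}$. Given $X$, the variable $|Y-q|$ equals $X^+\pm X^-$ with a uniform sign. So
$$W=\mathrm{Var}\,X^++\mathbb E(X^-)^2.$$
Since $X=X^++X^--q$, we get $\mathrm{Var}\,X\le2W$. Since $\mathbb EX^2=1$,
$$\xi^2=2(1-\mathbb EX)\le2\big(1-(\mathbb EX)^2\big)\le4W.$$
For the second bound, take $L^2$-norms in the inequality $\min\{1,q\}\le X^-+|X-1|$. ∎

By (P1), every vector $w'$ satisfies
$$\mathbb E\langle y,w'\rangle^2\le K^2\|w'\|^2/\lambda\le L^2\|w'\|^2/d_0.\tag{10}$$
In particular $F_2^2\le L^2+q^2$. By convexity,
$$1\le F^2-q^2\le(1-\omega)(1-W)+\omega L^2.$$
Hence $W\le2\omega L^2=\zeta^2$. Since $3\zeta<1$, Claim 17 gives $\xi\le2\zeta$ and $q\le3\zeta$. Applying (10) to $w-s$, we obtain
$$F_2\le\mathbb E|\langle y,s\rangle|+L\xi+q\le a+5L\zeta=a+h/20.$$

Put $G'=G+\omega h/20$, so that $1\le G'\le1+\omega K\le2$. Since $F_1\le\sqrt{1+q^2}$, we have $F\le\sqrt{1+q^2}\,G'$. Therefore
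$$F^2-q^2\le G'^2+q^2(G'^2-1)\le G^2+\frac{\omega h}5+27\zeta^2\omega K\le G^2+\omega h.\tag{11}$$

Scale by $1/K$ and pad with zeros to dimension $d=\lambda^c$. Padding does not change the optimum. By (8), (9) and (11), we obtain $A_1\le1$ and
$$A_0-A_1=\frac{\omega h}{K^2d_0}=\Omega(1/\lambda).$$
Since $1/d\le d^{-\gamma}\le\lambda^{-2}$, condition (4) holds for large $\lambda$, and Proposition 11 applies. ∎

## 6 Hardness from a Worst-Case Assumption

**Theorem 18.** *Let $z\in\{1,2\}$ and $\gamma\in(0,1)$. Suppose a private protocol estimates the optimal cost with $k=3$ centers in the $\ell_\infty$-metric to within $\pm n^{-\gamma}$, with probability $2/3$, on all datasets with $n$ large and $d\le n^{1+\gamma}$. Then $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$.*

Here an entire instance of an NP-complete problem is stored in one point. Privacy then bounds the likelihood ratio between any two instances directly, so Lemma 9 is not needed.

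*Proof.* Fix an NP-complete language $\mathcal L$ and a large input length $\ell$. We may assume that $\{0,1\}^\ell$ contains both members and nonmembers of $\mathcal L$, since other lengths are trivial.

Apply the textbook reduction from circuit satisfiability to 3-coloring to the verifier of $\mathcal L$, leaving both the instance bits and the witness bits free. The resulting graph has a palette triangle $\mathsf T,\mathsf F,\mathsf B$ and a vertex for each literal. The proper 3-colorings induce exactly the accepted instance–witness pairs on the literals.

For $\varphi\in\{0,1\}^\ell$, add a vertex $\star$ adjacent to $\mathsf F$, to $\mathsf B$, and to the $\ell$ instance literals that are false under $\varphi$. Call the result $G_\varphi$. The vertex $\star$ must take the color of $\mathsf T$, which forces the instance bits to equal $\varphi$. So $G_\varphi$ is 3-colorable if and only if $\varphi\in\mathcal L$. Let $v=\mathrm{poly}(\ell)$ be its number of vertices, ordered with $\star$ first.

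Represent each vertex by a point, using the following coordinates. Unspecified entries are zero.

- For each pair of vertices $u<u'$ there is one coordinate. In it, $u'$ has entry $-1$, and $u$ has entry $+1$ if the pair is an edge.
- For each vertex there is one coordinate, in which that vertex has entry $1$.

Adjacent vertices are at distance 2, and distinct vertices are at distance at least 1. Only the point of $\star$ depends on $\varphi$.

Let $R=\lceil(9v)^{1/\gamma}\rceil$. Given $\varphi_1,\dots,\varphi_R$, place their point sets on disjoint sets of coordinates. This gives a dataset with $n=Rv$ and $d\le Rv^2\le n^{1+\gamma}$.

**Claim 19.** *If every $\varphi_j\in\mathcal L$, then $\mathrm{OPT}\le2^{-z}$. If every $\varphi_j\notin\mathcal L$, then $\mathrm{OPT}\ge2^{-z}+1/(4v)$.*

*Proof.* In the first case, properly color all the graphs. Within a color class, no coordinate takes both values $+1$ and $-1$. So some center in $\{\pm1/2\}^d$ is at distance $1/2$ from the entire class.

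In the second case, color each point by its nearest center. Every graph has a monochromatic edge, and one endpoint of that edge costs at least 1. Each center is at distance less than $1/2$ from at most one point. The total cost is therefore at least
$$R+(n-R-3)2^{-z}\ge n2^{-z}+(R-3)/2\ge n2^{-z}+R/4.\qquad∎$$

Since $n^{-\gamma}\le1/(9v)$, thresholding the estimate gives a test on $(\varphi_1,\dots,\varphi_R)$. It is $(\varepsilon,\delta)$-DP in these $R$ inputs. It accepts with probability at least $2/3$ if all inputs are nonmembers, and at most $1/3$ if all are members.

A *context* $\kappa$ consists of a position $j$ and values for the other $R-1$ inputs. Let $p_\kappa(\varphi)$ be the acceptance probability when $\varphi$ is placed in position $j$.

**Claim 20.** *There is a list of $O(R^2\ell)$ contexts such that the average $p$ of their functions $p_\kappa$ satisfies $p(\varphi)-p(\varphi')\ge1/(4R)$ for all $\varphi\notin\mathcal L$ and $\varphi'\in\mathcal L$ of length $\ell$.*

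*Proof.* Take any distribution on such pairs $(\varphi,\varphi')$. Draw $R$ independent pairs, and switch the inputs from members to nonmembers one at a time. The expected acceptance probability rises by at least $1/3$ in total, and so by at least $1/(3R)$ at some position. Fixing the other pairs gives a context $\kappa$ with
$$\mathbb E[p_\kappa(\varphi)-p_\kappa(\varphi')]\ge1/(3R).$$

By the minimax theorem, one distribution on contexts achieves this gap for every pair. Sample $O(R^2\ell)$ contexts from it. Hoeffding's inequality and a union bound over at most $4^\ell$ pairs finish the proof. ∎

Consider the test that, on a single input $\varphi$, runs with a random context from this list. Its size is $\mathrm{poly}(\ell)$, and it is $(\varepsilon,\delta)$-DP in $\varphi$. Let $\mu$ be its transcript law on any fixed input. Put $\Lambda=e^\varepsilon$, and let $a$ be the maximum of $p$ over members of $\mathcal L$ of length $\ell$.

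Privacy gives $\sum_\tau\max\{\mu_\varphi(\tau)-\Lambda\mu(\tau),0\}\le\delta$, and $\delta\le1/(8R)$ for large $\ell$. So every nonmember satisfies
$$\Phi(\varphi)\ge p(\varphi)-\delta\ge a+1/(8R),$$
while every member satisfies $\mu_\varphi(\mathrm{Acc})\le a$. Lemma 8 now gives polynomial-size nondeterministic circuits for the complement of $\mathcal L$. ∎

## 7 Conclusion and Open Questions

Under our assumptions, the difficulty of private clustering cannot be moved into post-processing. Changing the format of the summary, allowing interaction, and asking only for the optimum all leave the curator with a hard problem.

Several questions remain open.

- Our bounds for $n\ge d^\nu$ use an average-case assumption, while Theorem 18 needs high dimension and covers only cost estimation. Does $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$ suffice throughout?
- In Theorem 12 the number of centers grows with $\nu$. Can one fixed $k$ and one fixed factor work for every $\nu$?
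- In the Euclidean metric, what is the right exponent of $k$ as a function of $\alpha$? We have also not treated Euclidean $k$-median.

## References

- [ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. SoCG 2015.
- [AFK89] M. Abadi, J. Feigenbaum, J. Kilian. On hiding information from an oracle. JCSS, 1989.
- [AOW15] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS 2015.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [CKL21] V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. SODA 2021.
- [CL24] Y. Chen, J. Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. STOC 2024.
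- [DHS24] M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML 2024.
- [DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.
- [DLS14] A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC 2014.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [DS16] A. Daniely, S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT 2016.
- [Fei02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- [FFKN09] D. Feldman, A. Fiat, H. Kaplan, K. Nissim. Private coresets. STOC 2009.
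- [FKO06] U. Feige, J. H. Kim, E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. FOCS 2006.
- [FS11] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. JCSS, 2011.
- [GGK+26] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
- [GHRU11] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
- [GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
- [GS86] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
- [GuKM22] V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC 2022.
- [HS17] S. Hirahara, R. Santhanam. On the average-case complexity of MCSP and its variants. CCC 2017.
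- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- [KMUW18] L. Kowalczyk, T. Malkin, J. Ullman, D. Wichs. Hardness of non-interactive differential privacy from one-way functions. CRYPTO 2018.
- [KMUZ16] L. Kowalczyk, T. Malkin, J. Ullman, M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC 2016.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRW19] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS 2019.
- [Rud97] S. Rudich. Super-bits, demi-bits, and NP/qpoly-natural proofs. RANDOM 1997.
- [Ull13] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.
- [UV20] J. Ullman, S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology, 2020.
- [VTBSW20] G. Vietri, G. Tian, M. Bun, T. Steinke, Z. S. Wu. New oracle-efficient algorithms for private synthetic data release. ICML 2020.
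- [Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## Appendix A. Estimating the Cost within a Factor $2^z$

We show that the factor in Theorem 12 is tight for the value version. The argument rests on the standard fact that a random member of a cluster is a $2^z$-approximate center for it.

**Proposition 21.** *Let $z\in\{1,2\}$, and let $k$, $\varepsilon>0$ and $\beta\in(0,1)$ be constants. In the $\ell_\infty$-metric, a private curator running in polynomial time, with no solver, can output $V$ such that*
$$\mathrm{OPT}(D)-\beta\le V\le2^z\,\mathrm{OPT}(D)+\beta$$
*with probability $2/3$. It needs only $n=O(k/(\varepsilon\beta^2))$ points, in any dimension.*

*Proof.* Let $t=\lceil8k/\beta\rceil$, and let $Y$ consist of $t$ independent samples from $D$. Define
$$F(D)=\mathbb E_Y\min_{\mathcal C\subseteq Y,\,|\mathcal C|\le k}\mathrm{cost}_{\mathcal C}(D).$$
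This can be computed in time $n^{O(t)}\mathrm{poly}(d)$, and it is at least $\mathrm{OPT}(D)$.

For an upper bound, fix an optimal clustering with centers $c_j$ and cluster masses $w_j$. From each cluster that $Y$ meets, open the first sample $y$, which is uniform in that cluster. Since
$$\|x-y\|^z\le2^{z-1}\big(\|x-c_j\|^z+\|y-c_j\|^z\big),$$
these clusters contribute at most $2^z\,\mathrm{OPT}(D)$ in expectation. The missed clusters have expected mass $\sum_jw_j(1-w_j)^t\le k/t$, so they contribute at most $4k/t\le\beta/2$.

Replacing one point changes $F$ by at most $4(t+1)/n$. Indeed, that point is sampled with probability at most $t/n$, and otherwise every candidate cost changes by at most $4/n$. The curator releases $F(D)$ with Laplace noise of scale $4(t+1)/(\varepsilon n)$. For the stated $n$, the noise has magnitude at most $\beta/2$ with probability at least $2/3$. ∎
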